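\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Gall}{G_n^{\mathrm{all}}}
\newcommand{\BH}{\textsc{BurstHunter}}

\title{Extreme bandits with bursts:\\ the optimal policy and the price of limited feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extreme bandit problem, a learner probes one of $K$ sources at each of $n$ steps and is rewarded with the largest value it sees. The problem is motivated by outbursts in network traffic and epidemics, but its theory assumes independent samples, for which an outburst lasts a single step. We solve it asymptotically for a broad class of serially dependent heavy-tailed sources, which contains moving averages, long-memory traffic models and GARCH volatilities. We determine the expected reward of the best \emph{adaptive} policy that knows the laws of the sources. It is given by a deterministic scheduling problem and can be $K^{1/\alpha}$ times that of the best single source, where $\alpha$ is the tail index. The algorithm \BH{} attains this reward knowing only $K$ and $n$. We also find exactly when limited feedback is free for sources driven by multiplicative noise with a common tail index: one probe per step matches the observation of all sources at all times if and only if $\sum_k I_k\le(1+o(1))\log n$, where $I_k$ is an explicit Kullback--Leibler divergence.
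\end{abstract}

\section{Introduction}

A monitor that inspects one source at a time, and is judged by the largest value it records, faces the \emph{extreme bandit} or \emph{max $K$-armed bandit} problem \cite{CS05,CV14}. Carpentier and Valko \cite{CV14} developed its theory for heavy-tailed sources, with the aim of locating outbursts of activity in a computer network. In their model, and in the later work that we know of, each source emits independent samples. An extreme value then comes without warning and leaves no trace, and the task is to find the heaviest tail and stay on it.

Real outbursts have a duration. A file transfer goes on for a while, a queue builds up, and volatility rises over many steps. A source can therefore be left unattended, provided that the monitor returns in time. This raises three questions. What is the best that an adaptive policy can do? Can it be learned? How far is it from the largest value that the sources actually emit?

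We answer these questions for sources whose output is made of random \emph{bursts}. No parametric form is assumed for the bursts, and the sources need not be Markov.
\begin{itemize}
\item We compute the reward of the best adaptive policy, including the constant (Theorem~\ref{thm:value}). An asymptotically optimal policy patrols the sources on a fixed schedule and stays with a source while its readings are high. No other use of the observations helps.
\item We give an algorithm with no tuning parameter whose extreme regret against this policy is negligible (Theorem~\ref{thm:regret}). We assume that extreme bursts are visible while they develop. Without this assumption no algorithm has such a guarantee (Proposition~\ref{prop:hidden}).
\item We prove a capacity law for multiplicative sources (Theorem~\ref{thm:capacity}). Each source has a load $I_k$, and one probe per step can carry a total load of $\log n$ at no loss. For $K$ identical sources the best policy obtains the fraction $\min\{1,\log n/(KI)\}^{1/\alpha}$ of the expected overall maximum. With independent samples, this fraction is $K^{-1/\alpha}$.
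\end{itemize}
We use only a first-order Pareto condition on the tails. Accordingly, the results are asymptotic, and we claim no rate of convergence.

\section{Learning model for dependent sources}

There are $K$ mutually independent sources. Source $k$ emits a value $X_{k,t}\ge0$ at every time $t\ge1$, whether or not it is probed. At time $t$, a policy $\pi$ picks a source $k_t$, using its past readings and private randomness, and reads $X_{k_t,t}$. The horizon $n$ is known. The reward of $\pi$ and the largest emitted value are
\[
G_n^\pi=\max_{t\le n}X_{k_t,t},\qquad \Gall=\max_{k\le K}\max_{t\le n}X_{k,t}.
\]

\begin{definition}
Let $V_n=\sup_\pi\E[G_n^\pi]$, where the supremum is over all policies, including those that depend on the laws of the sources. The extreme regret of $\pi$ is $V_n-\E[G_n^\pi]$.
\end{definition}

The value $V_n$ is that of the \emph{optimal oracle} of \cite{NLB16}. It satisfies
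\[
\max_k\E\Big[\max_{t\le n}X_{k,t}\Big]\le V_n\le\E[\Gall].
\]
The left side is the benchmark of \cite{CV14}, so our regret is at least as large as theirs. The gap in the second inequality is the price of limited feedback.

\section{Heavy-tailed bursts}\label{sec:model}

We describe one source and drop its index. A \emph{burst} is a random sequence $W=(W(j))_{j\ge0}$ of non-negative numbers that tends to $0$. The source has i.i.d.\ bursts $W_1,W_2,\dots$, and $\eps_s\in\{0,1\}$ indicates whether $W_s$ is launched at time $s$. We allow two kinds of sources.
\begin{itemize}
\item In an \emph{overlapping} source, $\eps_s=1$ for all $s$. The output is $X_t=\sum_{s\le t}W_s(t-s)$, or alternatively $X_t=\max_{s\le t}W_s(t-s)$. We set $\rho=1$.
\item In a \emph{successive} source, each burst comes with an integer length $\tau\ge1$, and $W(j)=0$ for $j\ge\tau$. The pairs $(W_s,\tau_s)$ are i.i.d., and $\tau$ is aperiodic with finite mean. The first launch is at time $1$, and a launch at $s$ is followed by the next one at $s+\tau_s$. The output is the value of the current burst. We set $\rho=1/\E\tau$.
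\end{itemize}
Overlapping sources are shot-noise processes, and the choice $W=(Z,0,0,\dots)$ gives independent samples. Successive sources are regenerative processes. In both cases $\eps_s$ is determined by the earlier bursts, and $\rho$ is the launch rate. The learner sees neither the launches nor the individual bursts.

Let $\overline W(j)=\max_{i\ge j}W(i)$, and let $M=\overline W(0)$ be the peak of the burst. Its \emph{reach} at level $x$ is
\[
R(x)=\min\{r\ge0:\overline W(r)\le x\}.
\]
Thus $R(x)=0$ if $M\le x$. Otherwise, the last value above $x$ is $W(R(x)-1)$. For $u<x$, the \emph{visible reach} $R(x,u)$ is the largest $r\le R(x)$ such that $W(j)>u$ for all $R(x)-r\le j<R(x)$.

\begin{definition}\label{def:pareto}
A source has \emph{Pareto bursts} with parameters $(\alpha,C,\gamma,\Theta)$ if, as $x\to\infty$:
\begin{enumerate}
\item[(i)] $\rho\,\P(M>x)\sim Cx^{-\alpha}$, where $\alpha>1$ and $C>0$.
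\item[(ii)] Given $M>x$, the ratio $R(x)/(\log x)^\gamma$ converges in law to a random variable $\Theta\in(0,\infty)$. Here $\gamma\ge0$, and $\gamma>0$ if the source is successive.
\item[(iii)] Given $M>x$, we have $R(x,u)/R(x)\to1$ in probability whenever $1\le u=x^{o(1)}$.
\item[(iv)] $\sum_j\E[\overline W(j)+\overline W(j)^p]<\infty$ for some $p\ge1$ with $p>\alpha/2$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (i) is the approximate Pareto condition. For independent samples it implies the other three, and it is weaker than the second-order condition of \cite{CV14}. Condition (ii) allows both sudden bursts ($\gamma=0$) and gradual ones ($\gamma>0$). Condition (iii) says that an extreme burst is not hidden during a substantial part of its reach. It may stay far below $x$ until its last step.
\end{remark}

Gradual bursts arise when the heavy tail is produced by multiplicative noise \cite{Kes73,Gol91}.

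\begin{definition}\label{def:mult}
A source is \emph{multiplicative} if it follows one of the recursions
\[
X_{t+1}=e^{\xi_{t+1}}X_t+1\qquad\text{or}\qquad X_{t+1}=\max\{e^{\xi_{t+1}}X_t,\,1\},
\]
started at a regeneration (see Appendix~\ref{app:mult}). The $\xi_t$ are i.i.d.\ and integrable, with a density that is bounded away from $0$ on some interval of $(-\infty,0)$. The function $\varphi(\theta)=\E e^{\theta\xi}$ equals $1$ at some $\alpha>1$ and is finite near $\alpha$. The \emph{load} of the source is
\[
I=\E\big[\alpha\xi e^{\alpha\xi}\big]>0 .
\]
\end{definition}

The first recursion covers the normalized conditional variance of GARCH(1,1). In the second, $\log X_t$ is the waiting time in a single-server queue. The load is the Kullback--Leibler divergence of the tilted law $e^{\alpha\xi}d\P$ from the law of $\xi$.

\begin{lemma}[proved in the appendix]\label{lem:mult}
A multiplicative source is successive and has Pareto bursts with index $\alpha$, $\gamma=1$ and $\Theta=\alpha/I$.
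\end{lemma}

\paragraph{Standing assumption.} All sources have Pareto bursts. Their number may be constant or may grow with the horizon, as long as $K=n^{o(1)}$. Their laws range over a fixed finite set, unknown to the learner, and each law in this set is used by at least one source.

\section{Related work}

The problem was introduced by Cicirello and Smith \cite{CS05}. Carpentier and Valko \cite{CV14} obtained negligible regret for second-order Pareto arms, and Achab et al.\ \cite{Ach17} sharpened their bound. Bhatt et al.\ \cite{BLS21} and Baudry et al.\ \cite{BRK22} weakened the assumptions on the tails when one arm dominates the others. Nishihara et al.\ \cite{NLB16} pointed out that the best single arm need not be the best policy, and proved that some restriction on the laws is necessary. All of these papers assume independent samples, and their guarantees are relative to a single arm.

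Our sources form a restless bandit. When the goal is the sum of the rewards, planning in restless bandits is PSPACE-hard in general \cite{PT99}. Regret bounds against the best policy are known for finite Markov chains \cite{Ort14}, and approximations are known for mixing processes \cite{GK19}. These results concern typical rewards and do not control the maximum.

The scheduling problem that we arrive at is known. It is the patrol problem with random attack times of Lin et al.\ \cite{Lin13} on a complete graph, and a case of the recharging bandits of Kleinberg and Immorlica \cite{KI18}. There, the payoff of a visit as a function of the time since the previous one is part of the model. Here we prove that this problem governs all adaptive policies, and we learn its payoffs for events so rare that only $O(1)$ of them occur within the horizon. The rule of staying with a suspicious stream is used in change detection with sampling control \cite{XMM21}. The time scale $\log n/I$ has the same form as Lorden's detection delay \cite{Lor71}.

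The extremes of a single, fully observed source are classical. See \cite{DR85} for moving averages, \cite{Roo88} for regenerative processes, and \cite{Igl72,HRRV89,CoV13} for the recursions of Definition~\ref{def:mult}. It is also known that such recursions take logarithmic time to reach a high level \cite{BCDZ16}. Lemma~\ref{lem:mult} puts these facts into the form that we need.

\section{Burst Hunter}\label{sec:algo}

We first identify the benchmark, and then give the algorithm and its guarantees. Let source $k$ have parameters $(\alpha_k,C_k,\gamma_k,\Theta_k)$, and set
\[
\alpha=\min_k\alpha_k,\qquad C=\sum_{k:\,\alpha_k=\alpha}C_k,\qquad a_n=(nC)^{1/\alpha},\qquad \Gamma_\alpha=\Gamma(1-1/\alpha),
\]
\[
w_k=\frac{C_k}{C}\one\{\alpha_k=\alpha\},\qquad r_k=\Theta_k\Big(\frac{\log n}{\alpha}\Big)^{\gamma_k}.
\]
Here $a_n$ is the scale of the largest bursts, $w_k$ is the share of them that comes from source $k$, and $r_k$ is their reach.

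For a set of times $A=\{t_1<t_2<\cdots\}\subset[n]$, with $t_0=0$, and for a real $r\ge0$, define
\[
\cov(A,r)=\frac1n\sum_i\min\{t_i-t_{i-1},\,r\}\in[0,1].
\]
When $r$ is an integer, this is the fraction of $s\in[n]$ for which $A$ meets $[s,s+r)$. A \emph{schedule} is a sequence $\sigma\in[K]^n$. With $A_k(\sigma)=\{t:\sigma_t=k\}$, let
\[
v_n(\sigma)=\sum_kw_k\,\E\big[\cov(A_k(\sigma),r_k)\big],\qquad v_n^*=\max_\sigma v_n(\sigma).
\]

\begin{theorem}\label{thm:value}
As $n\to\infty$,
\[
\E[\Gall]=(1+o(1))\,\Gamma_\alpha a_n\qquad\text{and}\qquad V_n=\big((v_n^*)^{1/\alpha}+o(1)\big)\,\Gamma_\alpha a_n .
\]
\end{theorem}

The learner cannot wait for bursts of size $a_n$, since only $O(1)$ of them occur. \BH{} (Algorithm~\ref{alg}) measures somewhat smaller bursts, and picks the schedule that would have caught most of those. It never estimates a tail index.

For a block $B$ of consecutive readings and levels $y$ and $u$, define $\widehat r_B(y)$ as follows. It is $0$ if no reading in $B$ exceeds $y$. Otherwise, it is the length of the run of readings above $u$, within $B$, that ends at the last reading above $y$. The score of a schedule is
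\begin{equation}\label{eq:score}
\widehat\Phi(\sigma,y)=\sum_k\ \sum_{\text{blocks $B$ of source $k$}}\cov\big(A_k(\sigma),\widehat r_B(y)\big).
\end{equation}

\begin{algorithm}[h]
\caption{\BH}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $K$, $n$
\STATE \textbf{Initialize:} $u\gets K\log n$, \ $b\gets\lfloor\sqrt n\rfloor$, \ $m\gets b\lfloor n/(bu)\rfloor$, \ $n_0\gets Km$
\STATE \textbf{Explore:} probe each source $k$ throughout $T_k=((k-1)m,km]$, and cut $T_k$ into blocks of length $b$
\STATE \textbf{Plan:} $\widehat y\gets$ the largest power of $2$ that is exceeded in at least $u$ blocks
\STATE \qquad $\widehat\sigma\gets$ a maximizer of $\widehat\Phi(\cdot,\widehat y)$ (any schedule if $\widehat y$ does not exist)
\FOR{$t=n_0+1$ \textbf{to} $n$}
\STATE \textbf{if} $X_{k_{t-1},t-1}>u$ \textbf{then} $k_t\gets k_{t-1}$ \textbf{else} $k_t\gets\widehat\sigma_t$
\ENDFOR
\end{algorithmic}
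\end{algorithm}

\begin{theorem}\label{thm:regret}
The reward $G_n$ of \BH{} satisfies $V_n-\E[G_n]=o(a_n)$. In particular,
\[
\E[G_n]/V_n\to1
\]
if $K$ is fixed, and more generally if $\liminf v_n^*>0$. Moreover, for each $z>0$, both $\P(G_n>za_n)$ and $\sup_\pi\P(G_n^\pi>za_n)$ equal $1-\exp(-v_n^*z^{-\alpha})+o(1)$.
\end{theorem}

\begin{remark}
In \eqref{eq:score}, each visit earns a concave non-decreasing function of the time since the previous visit to the same source. The long-run version of this problem has a polynomial-time approximation scheme \cite{KI18}. Our proof shows that using a $(1-\eta)$-approximate maximizer costs at most a factor $(1-\eta)^{1/\alpha}$ in the leading term of the reward.
\end{remark}

The next theorem says how many multiplicative sources one probe can watch.

\begin{theorem}\label{thm:capacity}
Suppose that all sources are multiplicative, with a common index $\alpha$ and loads $I_k$. Then
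\begin{equation}\label{eq:knapsack}
v_n^*=\max\Big\{\sum_kw_k\zeta_k:\ \zeta\in[0,1]^K,\ \sum_kI_k\zeta_k\le\log n\Big\}+o(1).
\end{equation}
Consequently, $V_n/\E[\Gall]\to1$ if and only if
\[
\limsup_{n\to\infty}\ \frac1{\log n}\sum_{k\le K}I_k\le1 .
\]
In that case \BH{} satisfies $G_n/\Gall\to1$ in probability. For $K$ identical sources,
\[
V_n/\E[\Gall]=\min\{1,\log n/(KI)\}^{1/\alpha}+o(1).
\]
\end{theorem}

Finally, the visibility condition cannot be dropped from Theorem~\ref{thm:regret}, whatever the algorithm.

\begin{proposition}\label{prop:hidden}
Let $\alpha>1$ and $K=2$. For every sequence of policies $\pi_n$, there are two identically distributed overlapping sources of index $\alpha$ that satisfy (i), (ii) and (iv), and for which
\[
\liminf_n\ \E[G_n^{\pi_n}]/V_n\le(16/21)^{1/\alpha}.
\]
\end{proposition}

Theorem~\ref{thm:capacity} and Proposition~\ref{prop:hidden} are proved in the appendix.

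\section{Analysis}\label{sec:analysis}

We prove Theorems~\ref{thm:value} and~\ref{thm:regret} together. \emph{Step 1} shows that no policy beats the best schedule. The reason is that bursts launched since the last probe of a source are independent of everything seen so far, so the cumulative chance of a success can be bounded along every path. \emph{Step 2} shows that the patrol collects the value of its schedule. \emph{Step 3} shows that the learned schedule is nearly optimal. \emph{Step 4} passes to expectations.

Since there are finitely many laws, (iv) provides one $p\ge1$ with $p>\alpha/2$, and one constant $\mu$, such that $\sum_j\E\overline W(j)\le\mu$ and $\sum_j\E\overline W(j)^p\le\mu$ for every source. For the same reason, all error terms are uniform in $k$. We write
\[
\bar F_k(x)=\P(M_k>x),\qquad g(x)=\sum_k\rho_k\bar F_k(x),\qquad X^\circ_{k,t}=\max_{s\le t}\eps_{k,s}W_{k,s}(t-s)\le X_{k,t}.
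\]
Note that $\sum_k\bar F_k(x)=O(g(x))$. We let $\cH_t$ be the $\sigma$-field generated by the bursts of all sources with $s\le t$, together with their lengths.

\begin{lemma}[proved in the appendix]\label{lem:overlap}
Let $D=\max_{k\le K,\,t\le n}(X_{k,t}-X^\circ_{k,t})$. Then $\E D=O(n^{1/\alpha-\kappa})$ for some $\kappa>0$.
\end{lemma}

\begin{lemma}[proved in the appendix]\label{lem:scale}
Let $x=n^{1/\alpha+o(1)}$ and $u=K\log n$. Then $g(x)\sim Cx^{-\alpha}$. Uniformly over schedules,
\[
\sum_k\rho_k\,\E\big[\cov(A_k(\sigma),R_k)\big]=g(x)\big(v_n(\sigma)+o(1)\big),
\]
both for $R_k=R_k(x)$ and for $R_k=R_k(x,u)$.
\end{lemma}

In Steps 1 and 2, we fix $z>0$ and put $x=za_n$, so that $ng(x)\to z^{-\alpha}$. By (ii), given $M_k>x$, we have in probability
\begin{equation}\label{eq:reach}
R_k(x)/n\to0,\qquad\text{and}\qquad R_k(x)\to\infty\ \text{ if source $k$ is successive.}
\end{equation}

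\paragraph{Step 1: Upper bound for every policy.} We show that, uniformly in $\pi$,
\begin{equation}\label{eq:upper}
\P\Big(\max_{t\le n}X^\circ_{k_t,t}>x\Big)\le1-\exp(-v_n^*z^{-\alpha})+o(1).
\end{equation}
Fix $\eta>0$. Choose an integer $h_k$ such that, for every $\ell\ge h_k$, the expected number of launches of source $k$ in $[1,\ell]$ is at most $(1+\eta)\rho_k\ell$. For an overlapping source we take $h_k=1$. For a successive source, $h_k$ exists by the elementary renewal theorem.

Suppose that source $k$ is probed at time $t$, and write $h=h_k$. We then reveal all its bursts with $s\le t'=h\lceil t/h\rceil$, in full and with their lengths. Let $t''$ be the value of $t'$ at the previous probe of this source, or $0$ if there was none. Let $\cF_t$ be generated by the randomness of $\pi$ and by everything revealed up to time $t$. Then $k_t,t',t''$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the unrevealed bursts are independent and have their original laws.

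Let $E_t$ be the event that some $s\in(t'',t']$ satisfies
\[
\eps_{k,s}=1,\qquad R_{k,s}(x)\ge1,\qquad s>t'-\big(R_{k,s}(x)+h-1\big).
\]
Suppose that the policy probes source $k$ at a time $t_0$ when the burst launched at $s$ exceeds $x$. This burst was revealed at some time $t\le t_0$, and $s+R_{k,s}(x)-1\ge t_0\ge t'-h+1$. Hence $E_t$ occurs. So the event in \eqref{eq:upper} is contained in $\bigcup_tE_t$.

For a given value $r\ge1$ of the reach, the eligible times $s$ form an interval of length $\ell=\min\{t'-t'',r+h-1\}$, which is either $0$ or at least $h$. Restart the source at its first launch in this interval. This shows that the expected number of launches in the interval, given $\cF_{t-1}$, is at most $(1+\eta)\rho_k\ell$. Since $\eps_{k,s}$ is determined by earlier bursts,
\[
\P(E_t\mid\cF_{t-1})\le q_t:=(1+\eta)\rho_k\sum_{r\ge1}\P(R_k(x)=r)\min\{t'-t'',\,r+h-1\}.
\]
By \eqref{eq:reach}, all the $q_t$ are at most some deterministic $\bar q=o(1)$.

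Let $\sigma=(k_1,\dots,k_n)$ be the realized schedule, and let $A=A_k(\sigma)$. The sum $\sum_{t\in A}\min\{t'-t'',r+h-1\}$ counts the positive integers in $\bigcup_{t\in A}(t'-r-h+1,t']$. These all lie within distance $h-1$ of the set of integers in $\bigcup_{t\in A}(t-r,t]$. That set has $n\cov(A,r)$ positive elements and consists of at most $n/r+1$ intervals. Therefore, along every path,
\begin{align*}
\sum_{t\le n}q_t&\le(1+\eta)\sum_k\rho_k\sum_{r\ge1}\P(R_k(x)=r)\Big(n\cov(A_k(\sigma),r)+2(h_k-1)\Big(\frac nr+1\Big)\Big)\\
&\le(1+\eta)v_n^*z^{-\alpha}+o(1)=:Q .
\end{align*}
The last inequality uses Lemma~\ref{lem:scale} and \eqref{eq:reach}, and its $o(1)$ is deterministic. The process $\prod_{i\le t}\one\{E_i^c\}/(1-q_i)$ is a submartingale that starts at $1$. Hence
\[
1\le\P\Big(\bigcap_{t\le n}E_t^c\Big)\,e^{Q/(1-\bar q)}.
\]
As $\eta$ is arbitrary, \eqref{eq:upper} follows.

\paragraph{Step 2: The patrol collects the value of its schedule.} We use a Poisson approximation that allows the events to depend on the exploration phase.

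\begin{lemma}[proved in the appendix]\label{lem:poisson}
Let $x=za_n$ and $0\le n_0=o(n)$. For $k\le K$ and $n_0<s\le n$, let $E_{k,s}\subset\{M_{k,s}>x\}$ be an event determined by $W_{k,s}$ and $\cH_{n_0}$. Put $\Lambda=\sum_{k,s}\rho_k\P(E_{k,s}\mid\cH_{n_0})$. Then
\[
\P\big(\text{no $E_{k,s}$ occurs with $\eps_{k,s}=1$}\big)=\E e^{-\Lambda}+o(1).
\]
\end{lemma}

The schedule $\widehat\sigma$ is $\cH_{n_0}$-measurable, and $n_0\le n/\log n$. For the burst $W_{k,s}$, write $R=R_{k,s}(x)$ and $R'=R_{k,s}(x,u)$. Let $E_{k,s}$ be the event
\[
R\ge1,\qquad s+R-1\le n,\qquad A_k(\widehat\sigma)\cap[s+R-R',\,s+R-1]\ne\emptyset .
\]
For fixed values of $R\ge1$ and $R'$, these conditions hold for at least $n\cov(A_k(\widehat\sigma),R')-n_0-\min\{R,n\}$ values of $s\in(n_0,n]$. Lemma~\ref{lem:scale} and \eqref{eq:reach} give $\Lambda\ge v_n(\widehat\sigma)z^{-\alpha}-o(1)$.

Suppose that $E_{k,s}$ occurs with $\eps_{k,s}=1$, and let $t$ be the first element of the intersection above. If no source $j\ne k$ has $X_{j,t-1}>u$, then the algorithm probes $k$ at time $t$. Its readings then exceed $u$ up to time $s+R-1$, so it stays with $k$ and reads a value above $x$.

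It remains to bound the chance that another source interferes. For $t>n_0$,
\[
X_{j,t-1}\le\sum_{i\le n_0}\overline W_{j,i}(n_0-i)+\sum_{n_0<i<t}W_{j,i}(t-1-i).
\]
The first sum does not depend on $t$ and has mean at most $\mu$. The probability that it exceeds $u/2$ for some $j$ is thus at most $2K\mu/u$. Given $\cH_{n_0}$ and $W_{k,s}$, the time $t$ is fixed, and for $j\ne k$ the second sum has conditional mean at most $\mu$. Summing over $(k,s)$, the probability of any interference is at most
\[
\frac{2K\mu}{u}\Big(1+n\sum_k\bar F_k(x)\Big)=O\Big(\frac1{\log n}\Big).
\]
Together with Lemma~\ref{lem:poisson}, this gives
\begin{equation}\label{eq:lower}
\P(G_n>x)\ge1-\E\exp\big(-v_n(\widehat\sigma)z^{-\alpha}\big)-o(1).
\end{equation}

\paragraph{Step 3: The learned schedule is nearly optimal.}

\begin{lemma}[proved in the appendix]\label{lem:estimate}
Let $y=y_n$ be deterministic, with $mCy^{-\alpha}/u$ bounded away from $0$ and $\infty$. Then the number of blocks with a reading above $y$ is $(1+o_\P(1))\,mCy^{-\alpha}$, and
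\[
\max_\sigma\Big|\frac{\widehat\Phi(\sigma,y)}{mCy^{-\alpha}}-v_n(\sigma)\Big|\to0\quad\text{in probability.}
\]
\end{lemma}

Define $y_*$ by $mCy_*^{-\alpha}=u$, and let $y_0$ be the power of $2$ in $(y_*/4,y_*/2]$. With probability tending to $1$, at least $u$ blocks exceed $y_0$ and fewer than $u$ blocks exceed $8y_0$. In that case $\widehat y\in\{y_0,2y_0,4y_0\}$. Applying the lemma to these three levels gives
\begin{equation}\label{eq:learned}
v_n^*-v_n(\widehat\sigma)\to0\quad\text{in probability.}
\end{equation}

\paragraph{Step 4: Bounds on the expectations.} Let $\Psi(v,z)=1-\exp(-vz^{-\alpha})$, so that
\[
\int_0^\infty\Psi(v,z)\,dz=\Gamma_\alpha v^{1/\alpha}.
\]
By \eqref{eq:lower} and \eqref{eq:learned}, $\P(G_n>za_n)\ge\Psi(v_n^*,z)-o(1)$. Lemma~\ref{lem:overlap} gives $\E D=o(a_n)$, and $\Psi$ is continuous in $z$ uniformly over $v\in[0,1]$. So \eqref{eq:upper} gives $\sup_\pi\P(G_n^\pi>za_n)\le\Psi(v_n^*,z)+o(1)$. This proves the last claim of Theorem~\ref{thm:regret}.

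Next, apply Lemma~\ref{lem:poisson} with $n_0=0$, first to the events $\{R_{k,s}(x)\ge1\}$ and then to the events $\{1\le R_{k,s}(x)\le n-s+1\}$. In both cases $\Lambda\to z^{-\alpha}$. Hence $\P(\max_{k,\,t\le n}X^\circ_{k,t}>za_n)\to\Psi(1,z)$.

By (i) and $K=n^{o(1)}$, there is a constant $c$ such that, for all large $n$ and all $z\ge1$,
\[
\P\Big(\max_{k,\,t\le n}X^\circ_{k,t}>za_n\Big)\le n\sum_k\bar F_k(za_n)\le cz^{-\alpha}.
\]
Since $\alpha>1$, we can integrate over $z$ by dominated convergence. Using $\E D=o(a_n)$ again, we obtain $\E[\Gall]\sim\Gamma_\alpha a_n$ and
\[
\big((v_n^*)^{1/\alpha}-o(1)\big)\Gamma_\alpha a_n\le\E[G_n]\le V_n\le\big((v_n^*)^{1/\alpha}+o(1)\big)\Gamma_\alpha a_n .
\]
Finally, $r_k\ge1$ if $\gamma_k=0$, and $r_k\to\infty$ otherwise. The constant schedules therefore give $v_n^*\ge\max_kw_k-o(1)\ge1/K-o(1)$. This completes the proof of both theorems.\qed

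\section{Examples}

In this section $K$ is fixed. Theorem~\ref{thm:value}, applied to one source at a time, shows that the best single source earns the fraction $(\max_kw_k)^{1/\alpha}$ of $\E[\Gall]$ in the limit. We compare this with the fraction $(v_n^*)^{1/\alpha}$ that \BH{} earns. For identical sources,
\begin{equation}\label{eq:identical}
v_n^*=\E\min\{1,r_1/K\}+o(1).
\end{equation}
Indeed, $\sum_k\cov(A_k(\sigma),r)\le\min\{K,r\}$ for every schedule, and round robin attains this bound up to a factor $1-K/n$.

\paragraph{Independent samples.} Here $r_k=1$ and $\cov(A,1)=|A|/n$, so $v_n^*=\max_kw_k$. The single-source oracle of \cite{CV14} is thus asymptotically optimal among all policies. Theorem~\ref{thm:regret} recovers their conclusion that the regret is negligible, without the second-order condition and without a rate.

\paragraph{Moving averages.} Let $X_t=\sum_{j<t}\psi_jZ_{t-j}$, where the $Z_s\ge0$ are i.i.d.\ with $\P(Z>x)\sim x^{-\alpha}$. Assume that the coefficients are positive on a finite or infinite initial segment and zero afterwards. Assume also that $\overline\psi_j=\max_{i\ge j}\psi_i$ is summable, with $\overline\psi_0=1$. The bursts $W(j)=Z\psi_j$ satisfy Definition~\ref{def:pareto} with $\gamma=0$ and $\P(\Theta>j)=\overline\psi_j^{\,\alpha}$. By \eqref{eq:identical}, on $K$ such sources \BH{} beats the best single source by the factor
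\[
\Big(\sum_{j<K}\overline\psi_j^{\,\alpha}\Big)^{1/\alpha}.
\]
This factor depends on the direction of time. The filters $(1,\eta)$ and $(\eta,1)$, with $0<\eta<1$, give the same marginal law and the same limit law of the maximum. For $K=2$, their factors are $(1+\eta^\alpha)^{1/\alpha}$ and $2^{1/\alpha}$.

\paragraph{Network traffic.} Suppose that a session starts at each step, with a rate $Z$ as above and an independent duration $T\ge1$ of finite mean. The total traffic is an overlapping source with $W(j)=Z\one\{j<T\}$, $\gamma=0$ and $\Theta=T$. The duration may have infinite variance, as in long-memory traffic models. On $K$ such sources, the gain over the best single source is $(\E\min\{K,T\})^{1/\alpha}$.

\paragraph{A heavy source that should rarely be visited.} Let source $1$ be multiplicative, and let source $2$ emit independent samples with the same index. Visiting source $1$ once every $\lfloor r_1\rfloor$ steps gives $v_n^*\to1$. On the other hand, $v_n(\sigma)\le w_1+w_2|A_2(\sigma)|/n$. Every asymptotically optimal schedule therefore gives source $1$ a vanishing share of the visits, however large $C_1/C_2$ is.

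\appendix

\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

The function $\varphi$ is strictly convex and $\varphi(0)=\varphi(\alpha)=1$. Hence $\varphi<1$ on $(0,\alpha)$, $\E\xi<0$, and $\lambda:=\varphi'(\alpha)=I/\alpha>0$. Let $S_j=\xi_1+\dots+\xi_j$. Since $e^{\alpha S_j}$ is a martingale,
\begin{equation}\label{eq:lundberg}
\P\big(\sup\nolimits_{j\ge0}S_j>\ell\big)\le e^{-\alpha\ell}\qquad\text{for all real }\ell .
\end{equation}

\paragraph{Regeneration and (i).} The second recursion starts at $1$ and regenerates at each return to $1$. Thus $\tau=\min\{j\ge1:S_j\le0\}$. We have $\P(\tau=1)>0$ and $\P(\tau>j)\le\varphi(\alpha/2)^j$. Iglehart \cite{Igl72} proved that $e^{\alpha\ell}\,\P(\max_{j<\tau}S_j>\ell)$ has a finite positive limit when $\xi$ is non-lattice, $\E\xi<0$, $\varphi(\alpha)=1$ and $\varphi'(\alpha)<\infty$. This is (i).

For the first recursion we use the usual splitting construction; see also \cite{CoV13}. Choose $a\in(0,1)$ such that the density of $e^\xi$ is bounded below near $a$. Let $\mathcal J\subset(1,\infty)$ be a small interval around $1/(1-a)$. From every state in $\mathcal J$, the transition density is at least $\delta$ times the uniform density on $\mathcal J$, for some $\delta>0$. After each transition from $\mathcal J$, toss a coin whose success probability is the ratio of this lower bound to the transition density. On success, the new state begins a burst. If $X_1$ is uniform on $\mathcal J$, which is the start meant in Definition~\ref{def:mult}, the bursts are i.i.d.\ and $\P(\tau=1)>0$. We have $\E[X_{t+1}\mid X_t]=\varphi(1)X_t+1$ with $\varphi(1)<1$. From any bounded set, a bounded number of multipliers close to $a$ leads into $\mathcal J$. The geometric drift criterion \cite[Chapter~15]{MT09} then shows that $\tau$ has an exponential moment.

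De Haan et al.\ \cite{HRRV89} proved that the stationary version of this chain satisfies
\[
\P\Big(\max_{t\le n}X_t\le n^{1/\alpha}\Big)\to e^{-C}\qquad\text{for some }C\in(0,\infty).
\]
The same holds for our initial law, because two solutions driven by the same noise differ by a multiple of $e^{S_t}$, which is almost surely bounded. By the law of large numbers for the launches, this probability lies between $\P(M\le n^{1/\alpha})^{(1+\eta)\rho n}-o(1)$ and $\P(M\le n^{1/\alpha})^{(1-\eta)\rho n}+o(1)$ for every $\eta\in(0,1)$. Hence $n\rho\,\P(M>n^{1/\alpha})\to C$, and (i) follows by monotonicity.

\paragraph{Condition (iv).} For $1\le p<\alpha$, H\"older's inequality and (i) give $\sum_j\E\overline W(j)^p\le\E[\tau M^p]<\infty$.

\paragraph{Conditions (ii) and (iii).} Index the noise from the launch of the burst. For both recursions, there is a constant $c\ge1$ such that
\begin{equation}\label{eq:sandwich}
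\max_{0\le i\le j}e^{S_j-S_i}\le W(j)\le c\sum_{i=0}^je^{S_j-S_i}\qquad(j<\tau).
\end{equation}
Let $L=\log x$. Suppose that $M>x$, and let $j=R(x)-1$. By \eqref{eq:sandwich}, some $i\le j$ satisfies
\[
\tau>i\qquad\text{and}\qquad S_j-S_i>L-\log\big(2c(i+1)^2\big).
\]
The event $\{\tau>i\}$ is independent of $\xi_{i+1},\xi_{i+2},\dots$. By \eqref{eq:lundberg}, the probability that there is such an $i\ge\sqrt L$ is at most
\[
x^{-\alpha}\sum_{i\ge\sqrt L}\P(\tau>i)\big(2c(i+1)^2\big)^\alpha=o(x^{-\alpha}).
\]
For $i<\sqrt L$, we have $S_j-S_i>L':=L-\log(2c(\sqrt L+1)^2)$, and $L'\sim L$.

Fix $\eta\in(0,1)$. Call the walk $S$ \emph{irregular} if there is a $j$ with $S_j>L'$ for which one of the following holds:
\[
\text{(a) } j\le(1-\eta)L/\lambda,\qquad\text{(b) } j\ge(1+\eta)L/\lambda,\qquad\text{(c) } S_l\le\log u\text{ for some }l\in[\eta L,j].
\]
Choose $\theta\in(0,\alpha)$ so small that $\log\varphi(\alpha+\theta)\le(1+\eta)\lambda\theta$ and $\log\varphi(\alpha-\theta)\le-\lambda\theta/(1+\eta/2)$. By Chernoff's bound, cases (a) and (b) have probabilities at most
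\begin{align*}
e^{-(\alpha+\theta)L'}\sum_{j\le(1-\eta)L/\lambda}\varphi(\alpha+\theta)^j&\le x^{-\alpha-\theta\eta^2+o(1)},\\
e^{-(\alpha-\theta)L'}\sum_{j\ge(1+\eta)L/\lambda}\varphi(\alpha-\theta)^j&\le x^{-\alpha-\theta\eta/(2+\eta)+o(1)}.
\end{align*}
By \eqref{eq:lundberg}, applied after time $l$, case (c) has probability at most
\[
\sum_{l\ge\eta L}\E\big[e^{-\alpha(L'-S_l)};\,S_l\le\log u\big]\le e^{-\alpha L'}u^{\alpha/2}\sum_{l\ge\eta L}\varphi(\alpha/2)^l=x^{-\alpha+\eta\log\varphi(\alpha/2)+o(1)}.
\]
All three exponents are strictly below $-\alpha$. So, except with probability $o(x^{-\alpha})$, none of the walks $(S_{i+j}-S_i)_{j\ge0}$ with $i<\sqrt L$ is irregular. Now use (i) and the lower bound in \eqref{eq:sandwich}. Given $M>x$, with probability tending to $1$,
\[
|R(x)-L/\lambda|\le\eta L/\lambda+\sqrt L+1\qquad\text{and}\qquad R(x)-R(x,u)\le\eta L+\sqrt L+1 .
\]
As $\eta$ is arbitrary, (ii) holds with $\gamma=1$ and $\Theta=1/\lambda=\alpha/I$, and (iii) holds as well.\qed

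\section{Proof of Lemma~\ref{lem:overlap}}

Only the overlapping sources that add up their bursts contribute to $D$. For such a source, $X_t=\sum_jY_j$ with independent terms $Y_j=W_{t-j}(j)$, where $\sum_j\E Y_j\le\mu$ and $\sum_j\E Y_j^p\le\mu$. Let $z>0$ and $d=z/(2p)$. The probability that two terms exceed $d$ is at most $(\mu d^{-p})^2$. If at most one does, then $X_t-X_t^\circ\le\sum_jY_j\one\{Y_j\le d\}$. By Chernoff's bound for independent variables in $[0,d]$, this sum exceeds $z$ with probability at most $(e\mu/z)^{z/d}=(e\mu/z)^{2p}$. A union bound gives $\P(D>z)=O(nKz^{-2p})$, so $\E D=O((nK)^{1/(2p)})$. The claim follows from $2p>\alpha$ and $K=n^{o(1)}$.\qed

\section{Proof of Lemma~\ref{lem:scale}}

The sources with $\alpha_k>\alpha$ contribute $O(Kx^{-\alpha-\kappa})=o(x^{-\alpha})$ to $g(x)$, for some $\kappa>0$. By (i), we get $g(x)\sim Cx^{-\alpha}$ and
\begin{equation}\label{eq:weights}
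\sum_k\big|\rho_k\bar F_k(x)/g(x)-w_k\big|\to0 .
\end{equation}
The definition of $\cov$ shows that, for $\beta\ge1$,
\begin{equation}\label{eq:concave}
\cov(A,r)\le\cov(A,\beta r)\le\beta\cov(A,r).
\end{equation}
Since $\cov\le1$, it follows that $\cov(A,\beta r)-\cov(A,r)\le1-1/\beta\le\log\beta$. Thus $\cov(A,r)$ is a $1$-Lipschitz function of $\log r$ with values in $[0,1]$.

We have $\log x\sim(\log n)/\alpha$ and $u=x^{o(1)}$. By (ii) and (iii), given $M_k>x$, the variable $\log R_k-\gamma_k\log((\log n)/\alpha)$ converges in law to $\log\Theta_k$ for both choices of $R_k$. Convergence in law is uniform over $1$-Lipschitz test functions with values in $[0,1]$. Therefore
\[
\max_{A\subset[n]}\big|\E[\cov(A,R_k)\mid M_k>x]-\E\cov(A,r_k)\big|\to0 .
\]
Since $\cov(A,0)=0$, the lemma follows from this and \eqref{eq:weights}.\qed

\section{Proof of Lemma~\ref{lem:poisson}}

We first show that the launches are evenly spread.

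\begin{lemma}\label{lem:launch}
There is a sequence $\delta_\ell\to0$ such that, for every source $k$, all $t\ge0$ and $\ell\ge1$, and all $\cH_t$-measurable weights $f_s\in[0,1]$,
\[
\E\Big|\sum_{t<s\le t+\ell}f_s(\eps_{k,s}-\rho_k)\Big|\le\delta_\ell\,\ell .
\]
\end{lemma}

\begin{proof}
Only successive sources need an argument. The first launch time $T$ after $t$ is $\cH_t$-measurable. It satisfies $\P(T-t>j)\le\sum_{i\ge j}\P(\tau>i)$, which tends to $0$ uniformly in $t$. So the terms with $s<T$ contribute $o(\ell)$.

Given $\cH_t$, the variables $e_i=\eps_{k,T+i}$ form a renewal sequence. With $\nu_i=\E e_i$, we have $\E[e_ie_j]=\nu_i\nu_{j-i}$ for $i\le j$, and $\nu_i\to\rho_k$ by the renewal theorem. Hence $\E[(e_i-\rho_k)(e_j-\rho_k)]\to0$ as $i\to\infty$ and $j-i\to\infty$. The sum of the terms with $s\ge T$ has conditional second moment at most $\sum_{i,j<\ell}|\E[(e_i-\rho_k)(e_j-\rho_k)]|=o(\ell^2)$.
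\end{proof}

Let $q_{k,s}=\P(E_{k,s}\mid\cH_{n_0})\le\bar F_k(x)$. These numbers tend to $0$ uniformly, and their sum is bounded by a constant. Put $\Lambda'=-\sum_{k,s}\log(1-\eps_{k,s}q_{k,s})$. Then $\Lambda$ and $\Lambda'$ are bounded. Lemma~\ref{lem:launch}, with $f_s=q_{k,s}/\bar F_k(x)$, gives
\[
\E|\Lambda'-\Lambda|\le o(1)+\delta_{n-n_0}\,n\sum_k\bar F_k(x)\to0 .
\]
Let $\Omega$ be the event in Lemma~\ref{lem:poisson}. Then
\[
\one_\Omega\,e^{\Lambda'}=\prod_{n_0<s\le n}\ \prod_{k\le K}\frac{1-\eps_{k,s}\one\{E_{k,s}\}}{1-\eps_{k,s}q_{k,s}}.
\]
Since $\eps_{k,s}$ is $\cH_{s-1}$-measurable, the inner product has conditional mean $1$ given $\cH_{s-1}$. Thus $\E[\one_\Omega e^{\Lambda'}\mid\cH_{n_0}]=1$. Multiplying by $e^{-\Lambda}$ and taking expectations, we get $\E e^{-\Lambda}=\E[\one_\Omega e^{\Lambda'-\Lambda}]=\P(\Omega)+o(1)$.\qed

\section{Proof of Lemma~\ref{lem:estimate}}

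Let $y'=(1-1/\log n)y$. Since $m\sim n/u$, and both $u$ and $C$ are $n^{o(1)}$, the levels $y$ and $y'$ are $n^{1/\alpha+o(1)}$. By Lemma~\ref{lem:scale}, $mg(y')\sim mg(y)\sim mCy^{-\alpha}$, and this is of order $u$.

\paragraph{An ideal score.} For $x\in\{y,y'\}$ and $j\ge1$, let
\[
N_k(j)=\sum_{s\in T_k}\eps_{k,s}\one\{R_{k,s}(x)\ge j\},\qquad \Delta_k(j)=N_k(j)-m\rho_k\P(R_k(x)\ge j).
\]
The variable $\Delta_k(j)$ is the sum of a martingale of variance at most $m\bar F_k(x)$ and the term $\P(R_k(x)\ge j)\sum_{s\in T_k}(\eps_{k,s}-\rho_k)$. By Lemma~\ref{lem:launch},
\[
\E|\Delta_k(j)|\le\sqrt{m\bar F_k(x)}+\delta_m\,m\bar F_k(x).
\]
Fix $\eta\in(0,1)$, and group the integers $j$ by the value of $\lfloor\P(R_k(x)\ge j)/(\eta\bar F_k(x))\rfloor$. There are at most $1/\eta+1$ groups, and each is an interval. By monotonicity, $|\Delta_k(j)|$ is at most $\eta m\bar F_k(x)$ plus the larger of its values at the two endpoints of the group, where $\Delta_k(\infty)=0$. The Cauchy--Schwarz inequality now gives
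\[
\sum_k\E\sup_j|\Delta_k(j)|\le O(\eta u)+(2/\eta+2)\,O\big(\sqrt{Ku}+\delta_mu\big).
\]
Since $K=o(u)$ and $\eta$ is arbitrary, the left side is $o(u)$. In particular,
\begin{equation}\label{eq:count}
\sum_kN_k(1)=mCy^{-\alpha}+o_\P(u).
\end{equation}
On the integers, $\cov(A,\cdot)$ is a combination of the indicators $\one\{\cdot\ge j\}$, $j\ge1$, with non-negative coefficients of sum at most $1$. Using Lemma~\ref{lem:scale}, we conclude that, uniformly in $\sigma$,
\begin{equation}\label{eq:ideal}
\Phi(\sigma,x):=\sum_k\sum_{s\in T_k}\eps_{k,s}\cov\big(A_k(\sigma),R_{k,s}(x)\big)=mCy^{-\alpha}v_n(\sigma)+o_\P(u).
\end{equation}

\paragraph{Large bursts are isolated.} Call a launched burst \emph{large} if $M>y'$. If it is launched at $s$, its \emph{span} is $[s-1,\,s+R(y')-1]$. Each of the following holds with probability tending to $1$.
\begin{enumerate}
\item[(a)] $D<y-y'$. This follows from Lemma~\ref{lem:overlap}.
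\item[(b)] There is no $k$ and no multiple $t$ of $b$ in $[(k-1)m,km]$ such that the span of a large burst of source $k$ contains both $t$ and $t+1$. Indeed, for one pair $(k,t)$ this has probability at most $\sum_{j\ge0}\P(\overline W(j)>y')\le\mu(y')^{-p}$. There are $O(\sqrt n)$ pairs, and $p/\alpha>1/2$.
\item[(c)] No source launches two large bursts within one of its blocks. The probability that one does is at most $(n/b)\big(b\max_k\bar F_k(y')\big)^2\le n^{-1/2+o(1)}$.
\end{enumerate}
Assume (a)--(c). A reading above $y$ then lies in the span of a large burst. This span is contained in the same block, and no other large burst is launched in that block. Conversely, each burst of source $k$ that is launched in $T_k$ and has $M>y$ produces a reading above $y$ in its own block. The first claim of the lemma follows from \eqref{eq:count} at the levels $y$ and $y'$.

\paragraph{Comparison of the scores.} Consider a large burst of source $k$ that is launched at a time $s$ in its block $B$. If $X_{k,s-1}\le u$, then $\widehat r_B(y)\le R(y')$. If $M>y$, then the last reading above $y$ in $B$ is at a time $s+\ell$ with $R(y)-1\le\ell\le R(y')-1$. All readings from time $s+R(y')-R(y',u)$ to time $s+\ell$ exceed $u$. Hence
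\[
\widehat r_B(y)\ge R(y)-\big(R(y')-R(y',u)\big).
\]
Fix $\eta\in(0,1)$. Call the burst \emph{exceptional} if $X_{k,s-1}>u$, or if $M>y$ and $R(y')-R(y',u)>\eta R(y)$.

The first condition is independent of $W_{k,s}$ and has probability at most $\mu/u$. For the second, (ii) and (iii) show that $R(y')-R(y',u)=o_\P((\log y)^{\gamma_k})$ given $M>y'$. The same holds given $M>y$, because $\bar F_k(y)\sim\bar F_k(y')$. By (ii), $(\log y)^{\gamma_k}/R(y)$ is tight given $M>y$. So the second condition has probability $o(\bar F_k(y))$. The expected number of exceptional bursts is therefore $o(u)$.

Since $0\le\cov\le1$, inequality \eqref{eq:concave} gives, uniformly in $\sigma$,
\[
(1-\eta)\Phi(\sigma,y)-o_\P(u)\le\widehat\Phi(\sigma,y)\le\Phi(\sigma,y')+o_\P(u).
\]
The second claim follows from \eqref{eq:ideal}, as $\eta$ is arbitrary.\qed

\section{Proof of Theorem~\ref{thm:capacity}}

By Lemma~\ref{lem:mult}, $r_k=\log n/I_k$. For any schedule, the numbers $\zeta_k=\cov(A_k(\sigma),r_k)$ satisfy $\zeta_k\le\min\{1,|A_k(\sigma)|r_k/n\}$. Hence $\sum_kI_k\zeta_k\le\log n$, which gives the upper bound in \eqref{eq:knapsack}.

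Conversely, take an optimal $\zeta$. By averaging, we may assume that it is constant on sources with the same law. Index the laws by $j\le J$. Let $K_j$ be the number of sources with law $j$, and put $f_j=K_j\zeta_j/r_j$, so that $\sum_jf_j\le1$. Fix an integer $q>J$. In each period of $q$ steps, give the same $q_j=\lceil(q-J)f_j\rceil$ positions to law $j$, and use them for its sources in round robin. This is possible because $\sum_jq_j\le q$. Fill the other positions arbitrarily. If $\zeta_j>0$, then each source $k$ with law $j$ is visited in every window of
\[
d_j=q\Big\lceil\frac{K_j}{q_j}\Big\rceil\le\min\Big\{qK,\ \frac{q}{q-J}\,\frac{r_j}{\zeta_j}+q\Big\}
\]
steps. Since $r_j\to\infty$ and $K=o(n)$,
\[
\cov(A_k(\sigma),r_k)\ge(1-d_j/n)\min\{1,r_j/d_j\}\ge(1-J/q)\,\zeta_j-o(1).
\]
Letting $q\to\infty$ proves \eqref{eq:knapsack}.

By Theorem~\ref{thm:value}, $V_n/\E[\Gall]=(v_n^*)^{1/\alpha}+o(1)$. This gives the formula for identical sources. If $\sum_kI_k\le(1+o(1))\log n$, then the choice $\zeta_k=\min\{1,\log n/\sum_iI_i\}$ shows that $v_n^*\to1$. In that case $\E[\Gall-G_n]=o(a_n)$ by Theorem~\ref{thm:regret}. Step 4 shows that $\Gall/a_n$ converges in law to a positive random variable, so $G_n/\Gall\to1$ in probability.

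Suppose instead that $\sum_kI_k\ge(1+\eta)\log n$ for some $\eta>0$ and infinitely many $n$. For these $n$, every feasible $\zeta$ has $\sum_kI_k(1-\zeta_k)\ge\frac{\eta}{1+\eta}\sum_kI_k$. There are finitely many laws, so $w_k\ge cI_k/\sum_iI_i$ for a constant $c>0$. Hence $v_n^*\le1-c\eta/(1+\eta)+o(1)$ along these $n$.\qed

\section{Proof of Proposition~\ref{prop:hidden}}

Let $\vartheta=(\vartheta_i)_{i\ge1}$ be distinct points of $(0,1)$. Let $U$ be uniform on $(0,1)$, and let $\P(Z>x)=x^{-\alpha}$ for $x\ge1$. Both sources output the maximum of their bursts, where
\[
W=\begin{cases}(U,0,0,\dots)&\text{with probability }3/4\quad\text{(a \emph{plain} burst)},\\ (\vartheta_{\lceil Z\rceil},Z,0,\dots)&\text{with probability }1/4 .\end{cases}
\]
Conditions (i), (ii) and (iv) hold, with $\gamma=0$ and $\Theta=2$. Each large value is announced by a code that only a policy knowing $\vartheta$ can read. Fix $z>0$ and let $x=zn^{1/\alpha}$.

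\paragraph{A policy that knows $\vartheta$.} Follow the alternating schedule, but probe the same source again after reading some $\vartheta_i$ with $i>\log n$. For $1<s<n$, let $k$ be the source scheduled at time $s$. Let $E_s$ be the event that $M_{k,s-1}>x$, or that $W_{k,s-1}$ is plain and $M_{k,s}>x$. These events are independent, and each has probability $\frac7{16}x^{-\alpha}$. On $E_s$, the policy reads a value above $x$ at time $s$ or $s+1$, unless the burst of the other source at time $s-1$ begins with a code of index above $\log n$. That event is independent of $E_s$ and has probability $o(1)$. So the reward exceeds $x$ with probability at least $\Psi(7/16,z)-o(1)$. Integrating over $z$, we get for every $\vartheta$
\[
\liminf_n\ n^{-1/\alpha}V_n\ge\Gamma_\alpha(7/16)^{1/\alpha}.
\]

\paragraph{The policies $\pi_n$.} Draw the $\vartheta_i$ independently and uniformly from $(0,1)$. Call a burst \emph{big} if $M>\lfloor x\rfloor$. The probability that two of the $2n$ bursts are big and share a value of $\lceil Z\rceil$ is $O(n^2x^{-2\alpha-1})=o(1)$. At a cost of $o(1)$ in total variation, we may therefore replace the first coordinates of the big bursts by fresh uniform variables.

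In the modified model, condition on $\vartheta_1,\dots,\vartheta_{\lfloor x\rfloor}$, on all bursts before time $t-1$, on the first coordinates of the bursts at time $t-1$, and on the randomness of $\pi_n$. This determines $k_t$. Big and plain bursts now have first coordinates with the same law. Hence the conditional probability that $X_{k_t,t}>x$ is at most $(x^{-\alpha}/4)/(3/4)=x^{-\alpha}/3$. It follows that, on average over $\vartheta$,
\[
\P(G_n^{\pi_n}>x)\le\Psi(1/3,z)+o(1).
\]
For $z\ge1$ this probability is also at most $z^{-\alpha}$, so we may integrate over $z$. Fatou's lemma then provides a sequence $\vartheta$ with distinct entries for which
\[
\liminf_n\ n^{-1/\alpha}\,\E[G_n^{\pi_n}]\le\Gamma_\alpha(1/3)^{1/\alpha}.
\]
The ratio of the two bounds is $(16/21)^{1/\alpha}$.\qed

\end{document}
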